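# Stability Costs a Factor ln(1/η) in SNR: Small-η Nash Equilibria of the Balanced Gaussian Multiple Access Channel with I.I.D. Codebooks and Single-User Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $\eta$-Nash equilibria ($\eta$-NE) of simultaneous information and energy transmission in the $K$-user Gaussian multiple access channel with single-user decoding. Each transmitter chooses a power split and an arbitrary distribution for its i.i.d. codebook. Belhadj Amor, Perlaza and Poor describe the $\eta$-NE region by the rates of Gaussian codebooks, for every $\eta>0$. The accuracy of that description is determined here.

Suppose that the split diverts no more power than the energy requirement needs, and that the information signals have comparable signal to noise ratios (SNRs), of order $S\geq2$. For $\eta\leq S^{-C}$, with $C$ a large constant, the set of $\eta$-NE rates is within a constant gap of the *whole capacity region of the channel with its SNRs divided by $\ln(1/\eta)$*. For such splits, the set shrinks to the Gaussian rates if and only if $\ln(1/\eta)/S\to\infty$.

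For any fixed positive SNRs and any energy requirement below the maximum, the Gaussian description is exact at $\eta=0$. Its error as $\eta\to0$ is of exact order $1/\ln(1/\eta)$.

## I. Introduction

In simultaneous information and energy transmission, the same signals carry messages to a receiver and power to an energy harvester (EH). If the transmitters are autonomous, an operating point is useful only when none of them gains much by leaving it. An $\eta$-NE limits that gain to $\eta$. Since finite codes fall short of their limiting rates, the relevant tolerance is small but positive.

Belhadj Amor, Perlaza and Poor [1] formulated this problem for the $K$-user Gaussian multiple access channel (G-MAC). Under single-user decoding (SUD), their $\eta$-NE region consists of the rates of Gaussian codebooks and does not depend on $\eta$ [1, Theorem 2]. For instance, with two users of SNR $S$ and an inactive energy requirement, each user obtains less than half a bit, however large $S$ is.

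The converse in [1] rests on the statement that every $\eta$-NE has Gaussian inputs [1, Lemma 3]. The argument for it leaves two points open. A Gaussian input need not be a best response to non-Gaussian interference. Moreover, when a deviation is profitable, the profit must still be compared with $\eta$. This paper shows that, for i.i.d. codebooks, the first point can be repaired and the second changes the answer. In the two-user example, even the tolerance $\eta=e^{-\sqrt S}$ allows a sum-rate of $\frac14\ln S+O(1)$ nats, and this is the most that it allows.

### A. Previous Works

The centralized two-user information-energy capacity region is given in [2]. Games on the G-MAC without an EH were studied by Lai and El Gamal [3] and by Gajic and Rimoldi [4]. Berry and Tse [5] and Perlaza *et al.* [6] approximated Nash regions of interference channels.

Non-Gaussian inputs are known to help when interference is treated as noise. Abbe and Zheng [7] obtained gains from Hermite perturbations of Gaussian inputs. Dytso *et al.* [8] used inputs with a discrete part in the interference channel. Qiu *et al.* [9] came within a constant gap of the G-MAC capacity region with discrete inputs and SUD. These works do not ask how much rate survives when deviations must be almost unprofitable.

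The closest analytic work concerns Cramér's theorem, which states that independent summands of a Gaussian variable are Gaussian. Sapogov proved a quantitative version (see [10]). Bobkov, Chistyakov and Götze showed with oscillating densities that the theorem is unstable in relative entropy [11]. They later restored stability by adding Gaussian noise of variance $\sigma^2$ to the summands [12]. If the normalized sum is within $\varepsilon$ of a Gaussian law and $\varepsilon$ is small enough, each noisy summand is within $O(\sigma^{-6}/\ln(1/\varepsilon))$ of a Gaussian law. They also proved that this order in $\varepsilon$ is optimal. In the present setting $\sigma^2=1/S$, so this bound is small only when $\ln(1/\varepsilon)\gg S^3$.

### B. Contributions

All results concern SUD and i.i.d. codebooks. The main one, Theorem 1, is the constant-gap characterization for comparable SNRs and $\eta\leq S^{-C}$. It has three ingredients:

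1. Unilateral deviations alone force the channel output to be nearly Gaussian.
2. A nearly Gaussian output limits the *sum* of the single-user rates. This requires controlling a summand conditionally on the sum, whereas the bounds in [10], [12] concern each summand separately.
3. Inputs concentrated near suitably interleaved lattices attain the limit, for every division of the sum-rate among the users.

Theorem 2 locates the threshold at which the Gaussian rates become accurate for comparable SNRs. Theorem 3 gives the speed of convergence for an arbitrary fixed channel. The order $1/\ln(1/\eta)$ in these two theorems is the equilibrium counterpart of the order found in [12].

### C. Structure of the Paper

Section II defines the game, and Section III states and discusses the results. Sections IV to VI contain the proofs. Section VII concludes.

## II. $K$-User Gaussian MAC with Minimum Energy Rate $b$

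### A. Channel Model

Let $K\geq2$ and $\mathcal K=\{1,\dots,K\}$. The receiver observes $\sum_ih_{1i}X_i+Z$, and the EH observes $\sum_ih_{2i}X_i+Z'$. The gains are positive and both noises are standard Gaussian. Transmitter $i$ has power $P_i$, and $\mathrm{SNR}_{ji}=h_{ji}^2P_i$. Rates and $\eta$ are in nats.

The inputs have the form used in [1],
$$X_i=\sqrt{(1-\beta_i)P_i}\,W+U_i/h_{1i},$$
where $W$ is a standard Gaussian symbol known to all terminals. The information symbols $U_i$ are independent of each other and of $W$. They are drawn i.i.d. over time from an *arbitrary* centered law $\mu_i$ of variance $v_i=\beta_i\mathrm{SNR}_{1i}$.

After removing $W$, the receiver holds $Y$, where
$$Y=\sum_{j}U_j+Z,\qquad Y_{-i}=Y-U_i,\qquad \Gamma=\operatorname{Var}Y=1+\sum_jv_j .$$
Under SUD, message $i$ is decoded using codebook $i$ and only the laws of the other signals. Random coding then achieves all rates below
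$$R_i=I(U_i;Y)=h(Y)-h(Y_{-i}).$$
By the law of large numbers, the energy rate is
$$B(\boldsymbol\beta)=b_{\rm ind}+2\sum_{j<k}\sqrt{(1-\beta_j)(1-\beta_k)\mathrm{SNR}_{2j}\mathrm{SNR}_{2k}},\tag{1}$$
with $b_{\rm ind}=1+\sum_j\mathrm{SNR}_{2j}$. Its maximum is $b_{\rm coop}=B(\mathbf 0)$.

### B. Game Formulation

Fix $b\in[0,b_{\rm coop}]$. An action of player $i$ is a pair $(\beta_i,\mu_i)$ with $\beta_i\in[0,1]$. A profile is *feasible* if $B(\boldsymbol\beta)\geq b$. The utility of player $i$ is $R_i$ at a feasible profile and $-1$ otherwise.

**Remark 1.** Some restriction to time-invariant inputs is needed for the Gaussian description to hold even at $\eta=0$. Let two users of SNR $S$ occupy alternate slots at doubled power, with $b\leq b_{\rm ind}$. Each then water-fills against the other, as in [3], and obtains $\frac14\ln(1+2S)$.

### C. $\eta$-Nash Equilibria

**Definition 1 ($\eta$-NE Regions).** An $\eta$-NE is a feasible profile at which no player can raise its utility by more than $\eta$ by changing its own action. The set $\mathcal N_\eta(\boldsymbol\beta)$ consists of the rate tuples $\mathbf R$ of the $\eta$-NE with split $\boldsymbol\beta$. The set $\mathcal N_\eta$ consists of all $(\mathbf R,B)$ such that $\mathbf R\in\mathcal N_\eta(\boldsymbol\beta)$ and $b\leq B\leq B(\boldsymbol\beta)$ for some $\boldsymbol\beta$.

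Let $\mathcal B=\{(1,\dots,1)\}$ if $b\leq b_{\rm ind}$, and let $\mathcal B=\{\boldsymbol\beta:B(\boldsymbol\beta)=b\}$ otherwise. Put
$$R_i^\circ(\boldsymbol\beta)=\tfrac12\ln\frac{\Gamma}{\Gamma-v_i}.$$
The region given in [1, Theorem 2] is
$$\mathcal N^\circ=\{(\mathbf R^\circ(\boldsymbol\beta),B):\boldsymbol\beta\in\mathcal B,\ b\leq B\leq B(\boldsymbol\beta)\}.$$

**Definition 2 (Balanced Split).** For $S\geq2$ and $\kappa\geq1$, a split is $(S,\kappa)$-balanced if $S/\kappa\leq v_i\leq\kappa S$ for all $i$.

Throughout, $L=\ln(1/\eta)$, distances between tuples are in the maximum norm, and $\gamma_u$ is the centered Gaussian density of variance $u$. The quantity
$$D(X)=\tfrac12\ln(2\pi e\operatorname{Var}X)-h(X)$$
is the least relative entropy of $X$ with respect to a Gaussian law. With this notation,
$$R_i=R_i^\circ(\boldsymbol\beta)+D(Y_{-i})-D(Y).\tag{2}$$
The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $K$ and $\kappa$.

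## III. Main Results

### A. $\eta$-NE Region to Within a Constant Gap

Define
$$\mathcal T=\Big\{\mathbf R\in\mathbb R_+^K:\ \sum_iR_i\leq\tfrac12\ln\Big(1+\frac SL\Big)\Big\}.$$
For a balanced split, $\mathcal T$ is within a constant of the capacity region of the G-MAC with SNRs $v_1/L,\dots,v_K/L$.

**Theorem 1 (Constant-Gap Characterization).** *There is a constant $C=C(K,\kappa)$ such that the following hold for every $(S,\kappa)$-balanced $\boldsymbol\beta\in\mathcal B$ and every $\eta\in(0,1/e]$.*

*(a) If $\eta\leq S^{-C}$, every point of $\mathcal N_\eta(\boldsymbol\beta)$ is within distance $C$ of $\mathcal T$.*

*(b) Every point of $\mathcal T$ is within distance $C$ of $\mathcal N_\eta(\boldsymbol\beta)$.*

*Proof:* See Section IV. ∎

### B. Threshold for the Gaussian Rates

Let $\Delta_\eta(\boldsymbol\beta)$ be the supremum of the distances from $\mathbf R^\circ(\boldsymbol\beta)$ to the points of $\mathcal N_\eta(\boldsymbol\beta)$.

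**Theorem 2 (Threshold).** *Let $\boldsymbol\beta\in\mathcal B$ be $(S,\kappa)$-balanced. If $L\geq CS$, then*
$$c\Big(\frac1L+e^{-CL/S}\Big)\leq\Delta_\eta(\boldsymbol\beta)\leq C\Big(\frac1L+e^{-cL/S}\Big),\tag{3}$$
*and some $\mathbf R\in\mathcal N_\eta(\boldsymbol\beta)$ satisfies $R_i\geq R_i^\circ(\boldsymbol\beta)+c/L$ for all $i$. Along any sequence of such splits and of tolerances $\eta\in(0,1/e]$, with $K$ and $\kappa$ fixed, $\Delta_\eta(\boldsymbol\beta)\to0$ if and only if $L/S\to\infty$.*

*Proof:* See Section V. ∎

### C. Arbitrary Fixed Channels

**Theorem 3 (Speed of Convergence).** *Fix any positive SNRs and any $b\in[0,b_{\rm coop})$. Every $0$-NE has Gaussian (possibly zero) information signals, and $\mathcal N_0=\mathcal N^\circ$. For all small $\eta>0$, the Hausdorff distance between $\mathcal N_\eta$ and $\mathcal N^\circ$ lies between $c/L$ and $C/L$, where $c$ and $C$ depend on the channel and on $b$.*

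*Proof:* See Section VI. ∎

### D. Observations

*1) Relation to the Gaussian region:* The inclusion $\mathcal N^\circ\subseteq\mathcal N_\eta$ is correct. For $b<b_{\rm coop}$ it is strict for every $\eta>0$, so the converse in [1] does not hold as stated. No version of it with an error polynomial in $\eta$ holds either.

*2) Role of the decoder:* Successive cancellation in a fixed order behaves differently. Suppose the order is $1,\dots,K$, and put $T_k=Z+\sum_{j\geq k}U_j$. Player $k$ receives $h(T_k)-h(T_{k+1})$. By switching to a Gaussian input it would make $D(T_k)\leq D(T_{k+1})$. Hence $D(T_k)\leq D(T_{k+1})+\eta$ at an $\eta$-NE, and all rates are within $K\eta$ of their Gaussian values for the same split.

*3) Larger tolerances:* Theorem 1(a) is not proved for $\eta>S^{-C}$. In that range, the ordinary capacity region is an outer bound, and it exceeds $\mathcal T$ by at most $\frac12\ln L+C$.

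### E. Case of Two Users

Let $\mathrm{SNR}_{11}=\mathrm{SNR}_{12}=S$ and $b\leq b_{\rm ind}$. The Gaussian sum-rate is less than $\ln2$. For $\eta=\exp(-S^\alpha)$ with $0<\alpha\leq1$, the supremum of the $\eta$-NE sum-rates at $\boldsymbol\beta=(1,1)$ is
$$\tfrac{1-\alpha}{2}\ln S+O(1)\qquad(S\to\infty).$$
Up to a constant, this sum can be divided between the users in any proportion. For $\alpha>1$, the largest excess over the Gaussian rates is of order $S^{-\alpha}$.

## IV. Proof of Theorem 1

Parts (a) and (b) follow from two propositions. In both, $\boldsymbol\beta\in\mathcal B$ is $(S,\kappa)$-balanced and $L\geq1$.

**Proposition 1.** *If $L\geq C\ln S$, every $\mathbf R\in\mathcal N_\eta(\boldsymbol\beta)$ satisfies $\sum_iR_i\leq\frac12\ln(1+S/L)+C$.*

**Proposition 2.** *There is a constant $C_1\geq1$ with the following property. If $p_1,\dots,p_K$ are distinct primes whose product $Q$ satisfies $Q^2\leq S/(C_1L)$, then some $\mathbf R\in\mathcal N_\eta(\boldsymbol\beta)$ has $|R_i-\ln p_i|\leq C$ for all $i$.*

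Proposition 1 gives part (a). For part (b), let $\mathbf R\in\mathcal T$ and $C_2=\frac12\ln C_1+K^2\ln2$.

If $\frac12\ln(S/L)\leq C_2$, both $\mathbf R$ and $\mathbf R^\circ(\boldsymbol\beta)$ are bounded. The Gaussian profile, which is an equilibrium by Lemma 5 below, then suffices.

Otherwise the numbers $R_i'=\max(R_i-C_2-1,0)$ sum to at most $\frac12\ln(S/L)-C_2$. By Bertrand's postulate, each interval $(e^{R_i'},2^Ke^{R_i'}]$ contains at least $K$ primes. Distinct primes $p_i$ can therefore be chosen in these intervals. They satisfy $Q^2\leq S/(C_1L)$, and Proposition 2 applies. ∎

### A. Proof of Proposition 1

#### 1) A necessary condition for equilibrium

The constants in Lemmas 1 and 2 are absolute, and no balance is assumed.

**Lemma 1 (Continuity of Entropy).** *Let $f$ and $f'$ be densities bounded by $M$, with second moments at most $\Gamma$. Let $\delta=\frac12\|f-f'\|_1$. Then $|h(f)-h(f')|\leq CM\sqrt\Gamma\,\delta^{3/4}$.*

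*Proof:* Write $f=(1-\delta)f_0+\delta f_1$ and $f'=(1-\delta)f_0+\delta f_1'$, where $(1-\delta)f_0=\min(f,f')$. The second moment of $f_1$ is at most $\Gamma/\delta$, and $f_1'\leq M/\delta$. With $H_2$ the binary entropy,
$$h(f)-h(f')\leq H_2(\delta)+\delta\big(h(f_1)-h(f_1')\big)\leq H_2(\delta)+\delta\ln\frac{M\sqrt{2\pi e\Gamma}}{\delta^{3/2}}.$$
Since $M\sqrt{2\pi e\Gamma}\geq1$, the right side is at most $CM\sqrt\Gamma\delta^{3/4}$. The same holds with $f$ and $f'$ exchanged. ∎

**Lemma 2 (Nearly Gaussian Output).** *At every $\eta$-NE with $0<\eta<1$, it holds that $D(Y)\leq CK\Gamma^2\eta^{1/3}$.*

*Proof:* The proof averages $K$ unilateral deviations. To first order, the average is an Ornstein–Uhlenbeck step applied to the whole output.

Fix $\tau\in(0,1)$ and put $U=\sum_jU_j$ and $\nu_i=(2\tau-\tau^2)v_i$. Let player $i$ replace $U_i$ by $(1-\tau)U_i+\sqrt{\nu_i}\,G$, where $G$ is an independent standard Gaussian variable. This preserves $v_i$, and hence feasibility. If $q_i$ is the new output density, then $h(q_i)\leq h(Y)+\eta$.

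Let $p$ be the density of $Y$. Given $U_1,\dots,U_K$, the new output is $N(U-\tau U_i,1+\nu_i)$ and the old output is $N(U,1)$. By convexity of relative entropy,
$$D(q_i\|p)\leq\tau^2v_i/2+\nu_i^2/4\leq\tau^2\Gamma^2.$$
Let $\bar q=\frac1K\sum_iq_i$. Since $\sum_iD(q_i\|\bar q)\leq\sum_iD(q_i\|p)$,
$$h(\bar q)=\frac1K\sum_i\big(h(q_i)+D(q_i\|\bar q)\big)\leq h(Y)+\eta+\tau^2\Gamma^2.\tag{4}$$

Put $\alpha=1-\tau/K$, and let $q^*$ be the density of $\alpha Y+\sqrt{(1-\alpha^2)\Gamma}\,G$. The entropy power inequality [14] gives
$$h(q^*)\geq\alpha^2h(Y)+(1-\alpha^2)h(\gamma_\Gamma)\geq h(Y)+\frac\tau KD(Y).\tag{5}$$

It remains to compare $\bar q$ with $q^*$. For $m\in\mathbb R$ and $\nu\geq0$, Taylor's formula for $\theta\mapsto\gamma_{1+\theta\nu}(\cdot+\theta m)$ yields
$$\big\|\gamma_{1+\nu}(\cdot+m)-\gamma_1-m\gamma_1'-\tfrac\nu2\gamma_1''\big\|_1\leq C(m^2+\nu^2).$$
Apply this conditionally on $U_1,\dots,U_K$. For $q_i$, the parameters $(m,\nu)$ are $(\tau U_i,\nu_i)$. For $q^*$, they are $(\tau U/K,(1-\alpha^2)(\Gamma-1))$. After averaging over $i$, the values of $m$ agree and the values of $\nu$ differ by at most $\tau^2\Gamma$. Hence $\|\bar q-q^*\|_1\leq C\tau^2\Gamma^2$.

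Both densities are bounded by $1$ and have second moment $\Gamma$. Lemma 1, (4) and (5) give
$$\frac\tau KD(Y)\leq\eta+C\Gamma^2\tau^{3/2}.$$
Take $\tau=\eta^{2/3}$. ∎

#### 2) Consequences of a nearly Gaussian sum

Lemmas 3, 4 and 7 share the following setting. Their constants depend only on $\kappa'$.

**(H)** The variables $V_1,V_2,Z$ are independent and centered, and $Z$ is standard Gaussian. The variances $w_j$ of $V_j$ lie in $[1/\kappa',\kappa']$, and $0<\sigma\leq1$. The sum $V=V_1+V_2+\sigma Z$ satisfies $D(V)\leq e^{-\lambda}$, where $\lambda\geq C_*\ln(2/\sigma)$ and $C_*=C_*(\kappa')$ is sufficiently large.

Let $\hat V_j$ have the law of $V_j$ conditioned on $|V_j|\leq\sqrt\lambda$, and put $M_j(z)=\mathbb Ee^{z\hat V_j}$. The next lemma is Sapogov's truncation argument [10], [12], in the form needed here.

**Lemma 3 (Truncation).** *Under (H), for $x\geq0$,*
$$\Pr[|V_j|>\sqrt\lambda]+|\mathbb E\hat V_j|+|\mathbb E\hat V_j^2-w_j|\leq Ce^{-c\lambda},\qquad\Pr[|\hat V_j|>x]\leq Ce^{-cx^2}.\tag{6}$$
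*There is a constant $c_0>0$ such that, with $r=c_0\sqrt\lambda$ and $|z|\leq2r$,*
$$M_j(z)=e^{w_jz^2/2+\rho_j(z)},\qquad|\rho_j(z)|\leq C(1+|z|^3)/\sqrt\lambda.\tag{7}$$
*If in addition $z=\theta+\mathrm it$ with $|\theta|\leq\lambda^{1/6}$, then*
$$|\rho_j(z)|\leq C+w_jt^2/4.\tag{8}$$

*Proof:* Let $w=\operatorname{Var}V$. By Pinsker's inequality, $V$ is within $e^{-\lambda/2}$ of $N(0,w)$ in total variation. By Chebyshev's inequality, $|V_2+\sigma Z|\leq C$ with probability at least $\frac12$. Thus, for $0\leq x\leq\sqrt\lambda$,
$$\Pr[|V_1|>x]\leq2\Pr[|V|>x-C]\leq Ce^{-cx^2},$$
and likewise for $V_2$. This gives both tail bounds in (6). The bound on the mean follows by the Cauchy–Schwarz inequality.

The independent sum $\hat V_1+\hat V_2+\sigma Z$ has sub-Gaussian tails, and its density $\hat p$ satisfies $\|\hat p-\gamma_w\|_1\leq Ce^{-c\lambda}$. Hence, for any function $\psi$,
$$\Big|\int\psi\,(\hat p-\gamma_w)\Big|\leq Ce^{-c\lambda}\Big(\int|\psi|^2(\hat p+\gamma_w)\Big)^{1/2}.$$
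The choice $\psi(x)=x^2$ gives $\mathbb E\hat V_1^2+\mathbb E\hat V_2^2=w_1+w_2+O(e^{-c\lambda})$. Since $\mathbb E\hat V_j^2\leq w_j$, this completes (6).

The choice $\psi(x)=e^{zx}$ gives
$$\big|M_1(z)M_2(z)e^{\sigma^2z^2/2}-e^{wz^2/2}\big|\leq Ce^{-c\lambda+C|z|^2}.$$
So $M_j$ has no zeros in a disc $|z|\leq c'\sqrt\lambda$. In that disc, $\ln M_j$ is analytic, vanishes at $0$ and has real part at most $C\lambda$. By the Borel–Carathéodory inequality, its $k$th Taylor coefficient is at most $C\lambda(c'\sqrt\lambda)^{-k}$ in modulus. Summing over $k\geq3$, and using (6) for $k=1,2$, proves (7) for any $c_0\leq c'/4$. Finally, $|z|^3\leq4\sqrt\lambda+8rt^2$ in the range of (8), so (8) holds once $c_0$ is small. ∎

The next lemma is the main step of the converse. Its proof shows that even exact knowledge of $V$ leaves $V_1$ spread out at resolution $1/\sqrt\lambda$.

**Lemma 4 (Sum of Single-User Rates).** *Under (H),*
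$$I(V_1;V)+I(V_2;V)\leq\tfrac12\ln\Big(1+\frac1{\sigma^2\lambda}\Big)+C.$$

*Proof:* Let $\varphi_j$ and $\hat\varphi_j$ be the characteristic functions of $V_j$ and $\hat V_j$. By (6), they differ by at most $Ce^{-c\lambda}$. It is first shown that, for a small constant $a\leq c_0/2$,
$$\int_{|s|\leq a\sqrt\lambda}\int_{\mathbb R}|\varphi_1(s+t)\varphi_2(t)|\,e^{-\sigma^2t^2/2}\,dt\,ds\leq C.\tag{9}$$

*Low frequencies.* For $|u|\leq2r$, (7) and (8) give $|\varphi_j(u)|\leq Ce^{-w_ju^2/4}+Ce^{-c\lambda}$. The range $|t|\leq r$ therefore contributes at most $C$ to (9).

*High frequencies.* Let $|t|>r$ and $J=[t-a\sqrt\lambda,t+a\sqrt\lambda]$. On $J$, it holds that $r/2\leq|u|\leq2|t|$. By Pinsker's inequality,
$$|\varphi_1(u)\varphi_2(u)|e^{-\sigma^2u^2/2}\leq e^{-w_1u^2/2}+2e^{-\lambda/2}\leq e^{-8c_1\lambda},\qquad u\in J.$$
Here $c_1>0$ does not depend on $a$. It is also taken small enough that $|\varphi_j-\hat\varphi_j|\leq e^{-3c_1\lambda}$.

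If $\sigma^2t^2\geq c_1\lambda$, the integrand in (9) is at most $e^{-c_1\lambda/4}e^{-\sigma^2t^2/4}$.

Otherwise $|\varphi_1\varphi_2|\leq e^{-6c_1\lambda}$ on $J$. For one index $j$, the closed set $\{u\in J:|\varphi_j(u)|\leq e^{-3c_1\lambda}\}$ then has measure at least $|J|/2$. It contains $n=\lceil c_1\lambda\rceil$ points with gaps of at least $|J|/(2n)$. Interpolate $\hat\varphi_j$ at these points. On $J$, the moduli of the Lagrange basis polynomials sum to at most
$$\sum_{k=1}^n\frac{(2n)^{n-1}}{(k-1)!\,(n-k)!}=\frac{(4n)^{n-1}}{(n-1)!}\leq(4e)^n.$$
Also $|\hat\varphi_j^{(n)}|\leq\lambda^{n/2}$, because $|\hat V_j|\leq\sqrt\lambda$. The interpolation formula with remainder gives
$$\max_J|\hat\varphi_j|\leq2(4e)^ne^{-3c_1\lambda}+\frac{(2a\lambda)^n}{n!}\leq Ce^{-c_1\lambda/2},$$
provided that $a\leq c_1/(2e^2)$. Thus $|\varphi_j|\leq Ce^{-c_1\lambda/2}$ on all of $J$, which contains both $t$ and $s+t$.

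In both cases the integrand is at most $Ce^{-c_1\lambda/4}e^{-\sigma^2t^2/4}$. The range $|t|>r$ contributes at most $C\sqrt\lambda\,e^{-c_1\lambda/4}/\sigma$, which is bounded under (H). This proves (9).

*From (9) to information.* Let $N$ be independent of all other variables, with density proportional to $x^{-4}\sin^4(a\sqrt\lambda\,x/4)$. Its variance is $C/\lambda$, and its characteristic function $\varphi_N$ vanishes outside $[-a\sqrt\lambda,a\sqrt\lambda]$. The pair $(V_1+N,V)$ has characteristic function
$$\varphi_N(s)\varphi_1(s+t)\varphi_2(t)e^{-\sigma^2t^2/2}.$$
By (9), its density is bounded by $C$. Since $h(V)\leq C$, it follows that $h(V_1+N|V)\geq-C$.

On the other hand, $(V,V_2)$ determines $V_1+\sigma Z$, so
$$h(V_1+N|V,V_2)\leq h(N-\sigma Z)\leq\tfrac12\ln(\sigma^2+1/\lambda)+C.$$
By data processing,
$$I(V_1;V_2|V)\geq I(V_1+N;V_2|V)\geq-\tfrac12\ln(\sigma^2+1/\lambda)-C.$$
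Independence of $V_1$ and $V_2$ gives
$$I(V_1;V)+I(V_2;V)=I(V_1,V_2;V)-I(V_1;V_2|V).$$
Since $I(V_1,V_2;V)\leq\ln(1/\sigma)+C$, the lemma follows. ∎

#### 3) Completion of the proof

If $L\geq C\ln S$ with $C$ large, Lemma 2 gives $D(Y)\leq e^{-L/4}$. Then (H) holds with
$$V_1=\frac{U_1}{\sqrt S},\quad V_2=\frac{U_2+\dots+U_K}{\sqrt S},\quad\sigma^2=\frac1S,\quad\lambda=\frac L4,\quad\kappa'=K\kappa.$$
The inputs are independent, so $\sum_{j\geq2}R_j\leq I(U_2,\dots,U_K;Y)=I(V_2;V)$. Lemma 4 now gives Proposition 1. ∎

### B. Proof of Proposition 2

#### 1) A sufficient condition for equilibrium

**Lemma 5.** *A profile with $\boldsymbol\beta\in\mathcal B$ and $D(Y)\leq\eta$ is an $\eta$-NE.*

*Proof:* If $b\leq b_{\rm ind}$, no $\beta_i$ can be raised. If $b>b_{\rm ind}$, at least two coordinates of $\boldsymbol\beta$ are below $1$. By (1), raising any coordinate then makes the profile infeasible. So after a feasible deviation the output variance is at most $\Gamma$, and the output entropy is at most $h(Y)+D(Y)$. The term $h(Y_{-i})$ is unaffected by the action of player $i$. ∎

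**Remark 2.** These equilibria also withstand deviations to arbitrary block codes, as long as the decoder knows only the laws of the other signals. If $b>b_{\rm ind}$, vanishing outage forces the time average of $\mathbb E[X_iW]$ to be at least $\sqrt{(1-\beta_i)P_i}-o(1)$. For every $b$, the power orthogonal to $W$ is therefore at most $\beta_iP_i+o(1)$. Fano's inequality bounds the limiting rate by $h(\gamma_\Gamma)-h(Y_{-i})\leq R_i+\eta$.

#### 2) Modulated Gaussian inputs

The inputs below are Gaussian densities multiplied by periodic factors, a device used for two summands in [11]. For $j\in\mathcal K$, let
$$F_j(x)=\sum_{n\in\Lambda_j}c_{j,n}e^{\mathrm in\omega x}$$
be even and nonnegative, with $\Lambda_j\subset\mathbb Z$ finite and $c_{j,0}=1$. Nonnegativity implies $|c_{j,n}|\leq1$. For nonempty $\mathcal U\subseteq\mathcal K$, let $m(\mathcal U)$ be the largest number of points of $\prod_{j\in\mathcal U}\Lambda_j$ on a line parallel to $(1,\dots,1)$.

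**Lemma 6.** *Let $\omega^2S\geq C_1L$, with $C_1$ a large constant. There are $u_j\in[v_j/2,2v_j]$ and $z_j\geq\frac12$ such that $\gamma_{u_j}F_j/z_j$ is a probability density of variance $v_j$. If the $U_j$ have these densities, then:*

*(i) the density of $Z+\sum_{j\in\mathcal U}U_j$ is at most $Cm(\mathcal U)/\sqrt S$;*

*(ii) if $\bigcap_j\Lambda_j=\{0\}$ and $m(\mathcal K)\leq2$, then $D(Y)\leq\eta$.*

*Proof:* Put $\varepsilon=e^{-c\omega^2S}$ with $c$ small. For $u\in[v_j/2,2v_j]$,
$$\int\gamma_uF_j=\sum_nc_{j,n}e^{-un^2\omega^2/2}=1+O(\varepsilon),$$
$$\int x^2\gamma_uF_j=u\sum_nc_{j,n}(1-un^2\omega^2)e^{-un^2\omega^2/2}=u(1+O(\varepsilon)).$$
The intermediate value theorem provides $u_j$, and $z_j=1+O(\varepsilon)$.

Let $G_j\sim N(0,u_j)$ be independent, and let $g$ be the density of $G=Z+\sum_{\mathcal U}G_j$. The density of $Z+\sum_{\mathcal U}U_j$ at $y$ is
$$\frac{g(y)}{\prod_{\mathcal U}z_j}\sum_{\mathbf n}\Big(\prod_{\mathcal U}c_{j,n_j}\Big)\,\mathbb E\Big[e^{\mathrm i\omega\sum_{\mathcal U}n_jG_j}\,\Big|\,G=y\Big].\tag{10}$$
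Fix $k\in\mathcal U$ and put $\mathbf d=(n_j-n_k)_{j\in\mathcal U}$. Given $G$, the variable $\sum_{\mathcal U}n_jG_j$ is Gaussian with variance
$$\min_\xi\Big(\xi^2+\sum_{\mathcal U}u_j(n_j-\xi)^2\Big)\geq cS\|\mathbf d\|_2^2.$$
The term indexed by $\mathbf n$ thus has modulus at most $e^{-c\omega^2S\|\mathbf d\|_2^2}$. Each $\mathbf d$ occurs at most $m(\mathcal U)$ times. The terms with $\mathbf d\neq\mathbf0$ therefore total $O(m(\mathcal U)\varepsilon)$, and those with $\mathbf d=\mathbf0$ total at most $m(\mathcal U)$ in modulus. This proves (i).

In case (ii), only $\mathbf n=\mathbf0$ has $\mathbf d=\mathbf0$. So (10) is at most $(1+O(\varepsilon))g(y)$, and $D(Y)=O(\varepsilon)$. This is at most $\eta$ when $C_1$ is large. ∎

#### 3) Choice of the periods

The periods are arranged by the Chinese remainder theorem, as is done for lattice index codes in [13]. Let $\omega=1/Q$ and $N_j=Q/p_j$, and take the Fejér kernels
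$$F_j(x)=\sum_{|k|<N_j}\Big(1-\frac{|k|}{N_j}\Big)e^{\mathrm ikx/N_j}=\frac{\sin^2(x/2)}{N_j\sin^2(x/(2N_j))}.$$
Then $\Lambda_j=\{n\in p_j\mathbb Z:|n|<Q\}$, and $\bigcap_j\Lambda_j=\{0\}$. If two points of $\prod_{\mathcal U}\Lambda_j$ differ by $(k,\dots,k)$, then $\prod_{\mathcal U}p_j$ divides $k$. Hence $m(\mathcal K)\leq2$ and $m(\mathcal K\setminus\{i\})\leq2p_i$. By Lemmas 5 and 6, the profile is an $\eta$-NE, and
$$h(Y)=\tfrac12\ln S+O(1),\qquad h(Y_{-i})\geq\ln(\sqrt S/p_i)-C.$$

For the matching upper bound on $h(Y_{-i})$, write $U_j=2\pi N_jk_j+E_j$, where $2\pi N_jk_j$ is the nearest point of $2\pi N_j\mathbb Z$. For $|x|\leq\pi N_j$, it holds that $F_j(x)\leq CN_j/(1+x^2)$. Since $N_j\leq\sqrt S$,
$$\sum_{k\in\mathbb Z}\gamma_{u_j}(x+2\pi N_jk)\leq\frac1{2\pi N_j}+\gamma_{u_j}(0)\leq\frac C{N_j}.$$
The density of $E_j$ is therefore at most $C/(1+x^2)$. It follows that $E=Z+\sum_{j\neq i}E_j$ satisfies $\mathbb E|E|^{1/2}\leq C$. Comparison with the density proportional to $e^{-|x|^{1/2}}$ gives $h(E)\leq C$.

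The prime $p_i$ divides $N_j$ for every $j\neq i$. Thus $Y_{-i}=2\pi p_iT+E$ for an integer-valued variable $T$. Since $|2\pi N_jk_j|\leq2|U_j|$, it holds that $\mathbb ET^2\leq CS/p_i^2$. Consequently,
$$h(Y_{-i})\leq H(T)+h(E)\leq\tfrac12\ln\big(2\pi e(\mathbb ET^2+\tfrac1{12})\big)+C\leq\ln(\sqrt S/p_i)+C.$$
Hence $R_i=h(Y)-h(Y_{-i})=\ln p_i+O(1)$. ∎

## V. Proof of Theorem 2

### A. Upper Bound

The upper bound needs a version of the estimate in [12] without the factor $\sigma^{-6}$. Such a version holds when the variances are comparable.

**Lemma 7.** *Under (H), if $\sigma^2\lambda\geq1$, then $D(V_1+\sigma Z)\leq C(1/\lambda+e^{-c\sigma^2\lambda})$.*

*Proof:* Let $p$ be the density of $\hat V_1+\sigma Z$. Put $w=w_1+\sigma^2$, $g=\gamma_w$ and $\delta=e^{-\sigma^2r^2}$. For $z=\theta+\mathrm it$ with $|\theta|\leq\lambda^{1/6}$, (7), (8) and the inequality $|e^\rho-1|\leq|\rho|e^{|\rho|}$ give
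$$\int_{-r}^r|M_1(z)-e^{w_1z^2/2}|^2dt\leq Ce^{w_1\theta^2}\frac{1+\theta^6}\lambda,\qquad\int_{-r}^r|M_1(z)|^2dt\leq Ce^{w_1\theta^2}.$$

Larger frequencies are handled by Wiener's argument for positive definite functions. The function $\psi(t)=|M_1(\theta+\mathrm it)|^2$ is nonnegative and is the Fourier transform of a positive measure. The triangle $\chi(t)=\max(1-|t|/r,0)$ has a nonnegative Fourier transform. Hence $\int\psi(t)\chi(t-t_0)\,dt\leq\int\psi\chi$ for every $t_0$. The integral of $\psi$ over any interval of length $r$ is thus at most $2\int_{-r}^r\psi$, and
$$\int_{|t|>r}\psi(t)e^{-\sigma^2t^2}dt\leq Ce^{w_1\theta^2}\sum_{k\geq1}e^{-\sigma^2r^2k^2}\leq Ce^{w_1\theta^2}\delta.$$
The integral of $|e^{w_1z^2/2}|^2$ over $|t|>r$ is at most $Ce^{w_1\theta^2}/\lambda$. By Plancherel's theorem,
$$\int e^{2\theta x}(p-g)^2dx\leq Ce^{w\theta^2}\Big(\frac{1+\theta^6}\lambda+\delta\Big).\tag{11}$$

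Put $x_0=w\lambda^{1/6}$, and take $\theta=k/w$ for an integer $|k|\leq x_0$. Since $2\theta x-w\theta^2=(x^2-(x-k)^2)/w$, (11) implies
$$\int_{k-1}^{k+1}(p/g-1)^2dx\leq C\big((1+k^6)/\lambda+\delta\big).$$
Multiplying by $\max_{[k-1,k+1]}g$ and summing over $k$ gives
$$\int_{|x|\leq x_0}(p-g)^2/g\leq C(1/\lambda+\delta).$$

Now write $D(p\|g)=\int(p\ln(p/g)-p+g)$. The integrand is at most $(p-g)^2/g$, which handles $|x|\leq x_0$. It is also at most $2p^{3/2}+C(1+x^2)p+g$. By (11) with $\theta=0$, $\int p^2\leq C$. The Cauchy–Schwarz inequality and the tail bound in (6) then bound the contribution of $|x|>x_0$ by $Ce^{-cx_0^2}\leq C/\lambda$. So $D(p\|g)\leq C(1/\lambda+\delta)$.

It remains to remove the truncation. Let $q=\Pr[|V_1|>\sqrt\lambda]$. Concavity of entropy, (6) and (H) give
$$h(V_1+\sigma Z)\geq(1-q)h(p)+q\,h(\sigma Z)\geq h(p)-Ce^{-c\lambda}.$$
By (6), $D(p\|g)=h(g)-h(p)+O(e^{-c\lambda})$, and the lemma follows. ∎

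Let $L\geq CS$. At an $\eta$-NE, Lemma 2 gives $D(Y)\leq e^{-L/4}$. Apply Lemma 7 with $V_1=\sum_{j\neq i}U_j/\sqrt S$, $V_2=U_i/\sqrt S$, $\sigma^2=1/S$ and $\lambda=L/4$. This gives $D(Y_{-i})\leq C(1/L+e^{-cL/S})$. The upper bound in (3) follows from (2).

### B. An Equilibrium at Which Every Player Gains

The inputs are skewed so that their third cumulants cancel at the receiver. Cancellation between two oppositely perturbed laws appears in [7] and in [12, Theorem 1.3]. The Airy function gives an explicit construction for $K$ players.

The following facts are used [15]: $\mathrm{Ai}>0$ on $[0,\infty)$; $|\mathrm{Ai}|\leq1$ on $\mathbb R$; and $\int\mathrm{Ai}(y)e^{\zeta y}dy=e^{\zeta^3/3}$ for $\operatorname{Re}\zeta>0$. For small $a>0$, define
$$f_a(x)=a^{-1/3}\exp\Big(\frac y{2a}-\frac1{24a^2}\Big)\mathrm{Ai}(a^{-1/3}y),\qquad y=x+\frac1{4a},$$
and put $f_{-a}(x)=f_a(-x)$. Completing the cube shows that, for either sign of $a$,
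$$\int e^{zx}f_a(x)\,dx=e^{z^2/2+az^3/3},\qquad|\operatorname{Re}z|<1/(2|a|).\tag{12}$$

For $a>0$, the function $f_a$ is positive where $y\geq0$, and
$$\int_{y<0}(1+x^2)|f_a|\leq Ca^{-2}e^{-1/(24a^2)}.$$
Restricting $f_a$ to $y\geq0$ and normalizing gives a probability density $\tilde f_a$. Negative $a$ is handled by reflection. For small $|a|$,
$$\int(1+x^2)|\tilde f_a-f_a|\leq e^{-1/(25a^2)}.\tag{13}$$

Let $\theta_1=-(K-1)\theta$ and $\theta_2=\dots=\theta_K=\theta$, and put $a_i=\theta_i(2S/v_i)^{3/2}/\sqrt L$. The constant $\theta>0$ is chosen so small that the right side of (13) is at most $\eta^4$ for each $a_i$. Set
$$U_i=\sqrt{v_i/2}\;\xi_i+G_i,$$
where $\xi_i$ has density $\tilde f_{a_i}$ and $G_i$ is an independent Gaussian variable that gives $U_i$ mean $0$ and variance $v_i$. By (12) and (13), $G_i$ has mean $O(\eta^4\sqrt S)$ and variance $(1+O(\eta^4))v_i/2$.

Replacing every $\tilde f_{a_i}$ by $f_{a_i}$ changes the densities of $Y/\sqrt S$ and $Y_{-i}/\sqrt S$ by $O(\eta^4)$ in $L^1$. After the replacement, user $i$ contributes the cubic term $\theta_iz^3/(3\sqrt L)$ to the logarithm of the Laplace transform.

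For $Y/\sqrt S$, the cubic terms cancel. What remains is a Gaussian density with mean $O(\eta^4)$ and variance $(1+O(\eta^4))\Gamma/S$. Both this density and the true one are bounded by $C$, because of the summand $G_1$. Lemma 1 gives $D(Y)\leq C\eta^3\leq\eta$ for large $L$. By Lemma 5, the profile is an $\eta$-NE.

For $Y_{-i}/\sqrt S$, the cubic term $-\theta_iz^3/(3\sqrt L)$ remains. Setting $z=\mathrm i$ gives
$$\mathbb E\sin(Y_{-i}/\sqrt S)=e^{-(\Gamma-v_i)/(2S)}\sin\frac{\theta_i}{3\sqrt L}+O(\eta^4).$$
This expectation vanishes for a centered Gaussian variable. Pinsker's inequality gives $D(Y_{-i})\geq c/L$. By (2), $R_i\geq R_i^\circ+c/L$ for all $i$.

### C. The Exponential Term and the Threshold

Apply Lemma 6 with $\omega^2=C_1L/S$, $F_1=1$, and $F_j(x)=1+\cos\omega x$ for $j\geq2$. Here $\bigcap_j\Lambda_j=\{0\}$ and $m(\mathcal K)=1$, so the profile is an $\eta$-NE. For $j\geq2$,
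$$\mathbb E\cos\omega U_j=\frac{\frac12+e^{-u_j\omega^2/2}+\frac12e^{-2u_j\omega^2}}{1+e^{-u_j\omega^2/2}}\geq\frac12.$$
The inputs are symmetric, so $\mathbb E\cos\omega Y_{-1}\geq2^{1-K}e^{-\omega^2/2}$. For the centered Gaussian law of the same variance, this expectation is at most $2^{-K}e^{-\omega^2/2}$ when $L$ is large. Pinsker's inequality and (2) give
$$\Delta_\eta(\boldsymbol\beta)\geq ce^{-C_1L/S}-\eta.$$
Averaging this with the bound $\Delta_\eta(\boldsymbol\beta)\geq c/L$ proves the lower bound in (3).

If $L/S\to\infty$, then $\Delta_\eta\to0$ by (3). Conversely, suppose that $L\leq MS$ along a subsequence, with $M$ a large constant. Since $\Delta_\eta$ is nondecreasing in $\eta$, applying (3) at the tolerance $e^{-MS}$ gives $\Delta_\eta\geq ce^{-CM}$ along that subsequence. ∎

## VI. Proof of Theorem 3

In this section, constants depend on the channel and on $b$. By Lemma 5, $\mathcal N^\circ\subseteq\mathcal N_\eta$ for all $\eta\geq0$.

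### A. Upper Bound

Consider an $\eta$-NE with $\eta$ small. Its split need not be balanced, so write $Z=Z_1+Z_2+Z_3$ with independent $N(0,\frac13)$ terms. By Lemma 2, (H) holds with
$$V_1=\sum_{j\neq i}U_j+Z_1,\quad V_2=U_i+Z_2,\quad\sigma^2=\tfrac13,\quad\lambda=L/4,$$
and with $\kappa'$ independent of the split. Lemma 7 and data processing give $D(Y_{-i})\leq D(V_1+Z_3)\leq C/L$. By (2), $\mathbf R$ is within $C/L$ of $\mathbf R^\circ(\boldsymbol\beta)$.

It remains to compare $\boldsymbol\beta$ with $\mathcal B$. Let $\bar\beta_i$ be the largest feasible value of $\beta_i$ when the other coordinates are fixed. Player $i$ may add to $U_i$ an independent Gaussian variable of variance $\nu=(\bar\beta_i-\beta_i)\mathrm{SNR}_{1i}$. By the entropy power inequality, this gains at least $\frac12\ln(1+\nu/\Gamma)$. Hence $\bar\beta_i-\beta_i\leq C\eta$.

If $b\leq b_{\rm ind}$, every $\bar\beta_i$ equals $1$. If $b>b_{\rm ind}$, some $\bar\beta_i$ is below $1$, since otherwise (1) would give $B(\boldsymbol\beta)\leq b_{\rm ind}+C\eta<b$. Replacing that $\beta_i$ by $\bar\beta_i$ makes the energy rate exactly $b$.

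In both cases, $\boldsymbol\beta$ is within $C\eta$ of $\mathcal B$. The map $\mathbf R^\circ$ is Lipschitz, and $B$ is Hölder continuous with exponent $\frac12$. Every point of $\mathcal N_\eta$ is therefore within $C/L+C\sqrt\eta=O(1/L)$ of $\mathcal N^\circ$.

### B. Lower Bound

Let $\boldsymbol\beta^*$ maximize $\min_iR_i^\circ$ over the compact set $\mathcal B$. Since $b<b_{\rm coop}$, the set $\mathcal B$ contains a split with equal positive coordinates. So the maximum is positive, all $\beta_i^*$ are positive, and $\boldsymbol\beta^*$ is balanced for some $(S,\kappa)$.

For small $\eta$, Theorem 2 provides an $\eta$-NE whose smallest rate exceeds that maximum by at least $c/L$. Its rate tuple is at distance at least $c/L$ from every rate tuple of $\mathcal N^\circ$.

### C. Exact Equilibria

A $0$-NE is an $\eta$-NE for every $\eta>0$. Its split lies in $\mathcal B$ by Section VI-A, and $D(Y)=0$ by Lemma 2. By Cramér's theorem, every $U_i$ is Gaussian. Hence $\mathcal N_0=\mathcal N^\circ$. ∎

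## VII. Conclusion

For SUD with i.i.d. codebooks and $b<b_{\rm coop}$, the Gaussian region of [1] describes the exact equilibria, and approximate equilibria approach it only logarithmically. For balanced splits in $\mathcal B$ and $\eta\leq S^{-C}$, requiring stability to within $\eta$ has the same effect on the rates, up to a constant gap, as dividing the SNRs of a centralized network by $\ln(1/\eta)$. The constant-gap converse for larger tolerances remains open, as does a characterization that is uniform over very unequal SNRs.
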